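# Exact error of distributed PCA under the high dimensional spiked model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the averaging of local projection matrices in distributed principal component analysis (PCA) when the dimension $p$ may be proportional to the local sample size. Without symmetric innovations, this average was known to be consistent, with no rate, under a finite sixth moment and with $m=O(p)$ machines. We prove convergence for arbitrary $m\to\infty$ under the tail condition $t^4\mathbb P(|w|>t)\to0$, and show that this condition is necessary. We also find the mean squared error with exact constants. Under five moments, the bias of the resulting eigenspace estimator is $O(1/p)$, with a leading term explicit in the skewness and kurtosis. One round of communication therefore attains the pooled rate with up to order $p^2$ machines, and in general no more. Under $q\in[4,5)$ moments the range is $m=O(p^{q-3})$, and this exponent is optimal.

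## 1 Introduction

Distributed PCA estimates a principal eigenspace from data that cannot be brought to one place. We consider $N$ samples in $\mathbb R^p$ held by $m$ machines, with $n_\ell$ samples on machine $\ell$. The target is the span of the top $K$ eigenvectors of their covariance matrix.

The standard one-round method, due to Fan et al. (2019), averages the local projection matrices. It is unbiased under symmetric innovation, meaning invariance under sign changes in the population eigenbasis. For general sub-Gaussian data and $n_\ell=n$, their bias bound has order $p/n$. In fixed dimension, a bias of order $1/n$ for one-round averaging goes back to Garber et al. (2017). Chen et al. (2022) avoid the bias by using several rounds. He et al. (2022) and Cen et al. (2026) treat heavy tails under elliptical symmetry.

When $p\asymp n$, the bound $p/n$ does not vanish. In this regime, Li et al. (2025b) computed the variance of the one-round estimator for Gaussian data with a flat bulk spectrum. For other data they proposed additional rounds, since the bias might be of constant order. Li et al. (2025a, Theorem 1) proved that the averaged projections are consistent for i.i.d. innovations with six moments, provided $m\to\infty$ and $m=O(p)$. Their theorem gives no rate.

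Results for a single machine do not determine the bias. Pu et al. (2024) obtain the limiting angle of a spiked eigenvector under $t^4\mathbb P(|w|>t)\to0$, the condition of Silverstein (1989) for the largest eigenvalue. Bloemendal et al. (2016) and Bao et al. (2022) describe eigenvector components at scale $n^{-1/2}$ when all moments exist. Stark and Dörnemann (2026) reach that scale for bilinear forms of the resolvent under four moments. The bias that survives averaging is of smaller order.

In this paper, we strengthen Theorem 1 of Li et al. (2025a) in three ways.

1. We remove the restriction on $m$ and replace the sixth moment by a necessary and sufficient tail condition (Theorem 1).
2. We find the mean squared error of the averaged projection, including constants (Theorem 2).
3. We compute the bias and risk of the eigenspace estimator, and determine how many machines each moment condition allows (Theorems 3 and 4).

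The last two items are the main contribution. The sufficiency part of the first is close to what the single-machine results suggest.

Section 2 defines the quantities in our formulas, and Section 3 recalls the algorithm. Section 4 states the results. The proofs are in the Supplementary Material that follows.

## 2 Preliminaries on the spiked model

### 2.1 Notation

Write $[K]=\{1,\dots,K\}$ and $\Sigma=\sum_{j=1}^p\lambda_ju_ju_j^\top=\Gamma\Gamma^\top$, where $\lambda_1\ge\dots\ge\lambda_p\ge0$ and $\Gamma\in\mathbb R^{p\times p}$. Put $U=(u_1,\dots,u_K)$, $P=UU^\top$ and $Q=I-P$.

A machine with $n$ samples has sample covariance matrix $S=n^{-1}\sum_{\mu=1}^n\mathbf x_\mu\mathbf x_\mu^\top$. Its ordered eigenpairs $(\hat\lambda_j,\hat u_j)$ are chosen as measurable functions of $S$. A superscript $(\ell)$ refers to machine $\ell$, with $n=n_\ell$.

The Euclidean and operator norms are both $\|\cdot\|$. The vector of diagonal entries of $A$ is $\operatorname{dg}(A)$, and $\operatorname{Diag}(h)$ is the diagonal matrix with diagonal $h$. For a standardized variable $w$, let $\kappa_3=\mathbb Ew^3$ and $\kappa_4=\mathbb Ew^4-3$. We say that $(\mathrm T_q)$ holds if $t^q\,\mathbb P(|w|>t)\to0$ as $t\to\infty$. This is weaker than $\mathbb E|w|^q<\infty$.

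### 2.2 Spiked model

Define
$$
\psi(\zeta)=\zeta+\frac\zeta n\sum_{j>K}\frac{\lambda_j}{\zeta-\lambda_j},\qquad a(\zeta)=\frac{\zeta\psi'(\zeta)}{\psi(\zeta)},\qquad \psi_i=\psi(\lambda_i),\qquad a_i=a(\lambda_i).
$$
For a separated spike, $\psi_i$ and $a_i$ are the classical approximations to $\hat\lambda_i$ and $(u_i^\top\hat u_i)^2$ (Paul, 2007; Bai and Yao, 2012).

### 2.3 Bias of eigenvectors

Two further terms of $\mathbb E\hat u_i\hat u_i^\top$ matter after averaging. The first spreads the missing mass $1-a_i$ over the bulk:
$$
B_i=\frac{\lambda_i^2}{n\psi_i}\sum_{j>K}\frac{\lambda_j}{(\lambda_i-\lambda_j)^2}u_ju_j^\top .
$$
The second rotates the eigenspace. Let $F(\zeta)=(\zeta I-\Sigma)^{-1}$, $h(\zeta)=\operatorname{dg}(\Gamma^\top F(\zeta)\Gamma)$ and
$$
T(\zeta)=\Gamma\Big\{\kappa_4\operatorname{Diag}(h(\zeta))+\frac{2\kappa_3^2}{n}h(\zeta)h(\zeta)^\top\Big\}\Gamma^\top .
$$
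The rotation is described by the vectors
$$
b_i=\sum_{k=1}^Kb_{ik},\qquad b_{ik}=\operatorname*{Res}_{\zeta=\lambda_k}\ \frac{a(\zeta)}{\zeta-\lambda_i}\,QF(\zeta)T(\zeta)u_i .\tag{1}
$$
They have bounded norm under the assumptions below.

## 3 Algorithm

We analyze the procedure of Fan et al. (2019), without the sparsity step of Li et al. (2025a).

1. Machine $\ell$ sends $\hat u_1^{(\ell)},\dots,\hat u_K^{(\ell)}$.
2. The center forms $\bar P_i=m^{-1}\sum_\ell\hat u_i^{(\ell)}\hat u_i^{(\ell)\top}$ and $\bar P=\sum_{i\le K}\bar P_i$.
3. It returns the matrix $\tilde U$ of the top $K$ eigenvectors of $\bar P$.

The estimation error is $\rho=\|\tilde U\tilde U^\top-P\|_F$.

## 4 Asymptotic properties

### 4.1 Sample average of projection matrices

**Assumption 1.** The samples are $\mathbf x_\mu=\Gamma\mathbf w_\mu$. All entries of the $\mathbf w_\mu$ are independent copies of a variable $w$ with a fixed law, $\mathbb Ew=0$ and $\mathbb Ew^2=1$.

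**Assumption 2.** We have $p\to\infty$ and $\max_\ell p/n_\ell\le c_0$. The number $m$ may depend on $p$ in any way.

**Assumption 3.** The integer $K$ is fixed. For constants $C_0$ and $d_0\in(0,1)$,
$$
\lambda_1\le C_0,\qquad\min_{k\le K}(\lambda_k-\lambda_{k+1})\ge d_0,\qquad\min_\ell\,(\psi^{(\ell)})'(\lambda_K)\ge d_0 .
$$

**Remark 1.** These assumptions cover the model of Li et al. (2025a), whose spikes we read as bounded. That paper takes $\Gamma=\Sigma^{1/2}$ and also assumes a limiting population spectrum.

For converse statements, call the design *balanced* if $p$ runs through all large integers, $n_\ell=n$ for all $\ell$, $p/n\to c>0$ and $\liminf p^{-1}\operatorname{tr}\Sigma>0$. Let $\bar a_i=m^{-1}\sum_\ell a_i^{(\ell)}$. The statistic in Theorem 1 of Li et al. (2025a) is
$$
D_i=\Big\|\bar P_i-\frac1m\sum_{\ell=1}^m\mathbb E\big(u_i^\top\hat u_i^{(\ell)}\big)^2u_iu_i^\top\Big\|_F .
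$$

**Theorem 1.** *Under Assumptions 1–3, the following hold.*

*(a) If $(\mathrm T_4)$ holds, then $\mathbb ED_i^2\le1/m+o(1)$ for $i\in[K]$. If also $m\to\infty$, at any speed, then*
$$
\|\bar P_i-\bar a_iu_iu_i^\top\|_F\xrightarrow{i.p.}0.\tag{2}
$$
*The same holds for sample correlation matrices, with the population correlation matrix in place of $\Sigma$ throughout.*

*(b) In a balanced design, (2) for $i=1$ implies $(\mathrm T_4)$.*

Part (b) concerns the explicit coefficient $\bar a_1$, which is bounded away from zero. Without such a bound, $D_1\to0$ would not identify $u_1$.

For the finer results, put
$$
\tau_n=n\,\mathbb E\big[w^2\mathbb 1\{|w|>\delta\sqrt n\}\big],
$$
where $\delta>0$ is a small constant depending only on $K,c_0,C_0,d_0$. If $\mathbb E|w|^q<\infty$ with $q\ge4$, then $\tau_n=o(n^{2-q/2})$. Under $(\mathrm T_5)$, $\tau_n=o(n^{-1/2})$.

**Theorem 2.** *Under Assumptions 1–3 and $\mathbb Ew^4<\infty$, for any $m\ge1$ and $i\in[K]$,*
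$$
\mathbb ED_i^2=\frac1{m^2}\sum_{\ell=1}^m\big\{1-(a_i^{(\ell)})^2\big\}+\Big\|\frac1m\sum_{\ell=1}^mB_i^{(\ell)}\Big\|_F^2+\mathcal R_i+o\Big(\frac1m+\frac1p\Big),
$$
*where $0\le\mathcal R_i\le C(p^{-2}+\max_\ell\tau_{n_\ell}^2)$. Here $\mathcal R_i$ is the sum of the squared entries of $U^\top\mathbb E\bar P_iU$ other than entry $(i,i)$, so it vanishes when $K=1$. In a balanced design with $i\ge2$, $\mathcal R_i=o(1/p)$ if and only if $(\mathrm T_5)$ holds.*

In a balanced design the first two terms have exact orders $1/m$ and $1/p$. Thus the order of $D_i$ stops improving by the time $m\asymp p$. However, $B_i$ commutes with $\Sigma$, so the estimated eigenspace can continue to improve.

### 4.2 Error of $\tilde U$ as $m\to\infty$

Define
$$
\mathcal V=\sum_{i=1}^K\frac2{m^2\bar a_i^2}\sum_{\ell=1}^ma_i^{(\ell)}\big(1-a_i^{(\ell)}\big).
$$
In a balanced design, $\mathcal V\asymp1/m\asymp p/N$, which is the rate of PCA on the pooled data.

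**Theorem 3.** *Under Assumptions 1–3 and $\mathbb Ew^4<\infty$, each machine satisfies*
$$
Q\,\mathbb E\Big[\sum_{k\le K}\hat u_k\hat u_k^\top\Big]u_i=\frac{b_i}n+o\Big(\frac1n\Big)+O\Big(\frac{\tau_n}{\sqrt n}\Big),\qquad i\in[K],\tag{3}
$$
*in Euclidean norm. Let $m\to\infty$.*

*(a) If $(\mathrm T_5)$ holds, then with no restriction on $m$,*
$$
\mathbb E\rho^2=\mathcal V+\sum_{i=1}^K\frac2{\bar a_i^2}\Big\|\frac1m\sum_{\ell=1}^m\frac{b_i^{(\ell)}}{n_\ell}\Big\|^2+o\Big(\frac1m+\frac1{p^2}\Big).
$$

*(b) If $\mathbb E|w|^q<\infty$ for some $q\in[4,5)$ and $m=O(p^{q-3})$, then $\mathbb E\rho^2=\mathcal V+o(1/m)$.*

**Remark 2.** Take a balanced design with $K=1$, $\Sigma=I+(\lambda-1)uu^\top$, $\Gamma=\Sigma^{1/2}$ and $\max_j|u_j|\to0$, where $u_j$ now denotes a coordinate of $u$. On a circle around $\lambda$, $h(\zeta)=\mathbf 1/(\zeta-1)+o(1)$ in norm. Hence (1) gives
$$
b_1=\frac{2\kappa_3^2a_1\sqrt\lambda}{(\lambda-1)^3}\,\frac{\mathbf 1^\top u}n\,Q\mathbf 1+o(1).
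$$
Let $\varphi$ be the angle between $u$ and the all-ones vector $\mathbf 1$. Under $(\mathrm T_5)$,
$$
\mathbb E\rho^2=\frac{2c\lambda}{m\{(\lambda-1)^2-c\}}+\frac{2c^2\kappa_3^4\lambda\sin^2(2\varphi)}{n^2(\lambda-1)^6}+o\Big(\frac1m+\frac1{n^2}\Big).
$$
The first term agrees with the Gaussian result of Li et al. (2025b). The second shows that skewness alone can destroy the pooled rate once $m\gg p^2$, even for bounded innovations.

### 4.3 Optimality below five moments

**Theorem 4.** *For each $\alpha\in(4,5)$ there is a standardized law with $\mathbb P(|w|>t)=O(t^{-\alpha})$ and the following property. For every sufficiently small $c>0$, there is a sequence of models satisfying Assumptions 1–3, with $K=1$, $\Sigma=I+uu^\top$, $n_\ell=n$ and $p/n\to c$, along which*
$$
\mathbb E\rho^2\asymp\frac1m+p^{3-\alpha}\qquad\text{whenever }m\to\infty .
$$

Taking $\alpha$ slightly above $q$ shows that the exponent in Theorem 3(b) is optimal. It also shows that no moment of order below five suffices for Theorem 3(a).

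The cause is a resonance. One entry of size $\sqrt n$ creates an eigenvalue at the location of the spike. The two eigenvectors then mix with a sign that does not average out.

# Supplementary Material

Sections S1–S4 concern one machine, with innovation matrix $W=(\mathbf w_1,\dots,\mathbf w_n)$. Constants and error terms depend only on $K,c_0,C_0,d_0$ and the law of $w$, so they are uniform over machines.

Error bounds polynomial in $1/\operatorname{Im}z$ follow Haagerup and Thorbjørnsen (2005). Najim and Yao (2016) combined them with the Helffer–Sjöstrand formula to obtain the kurtosis correction for traces. We need the correction for the whole matrix.

## S1 Location of the sample eigenvalues

Let $\gamma(\zeta)=n^{-1}\sum_{j>K}\lambda_j^2|\zeta-\lambda_j|^{-2}$. Direct calculation and Cauchy–Schwarz give
$$
\operatorname{Im}\psi(\zeta)=(1-\gamma(\zeta))\operatorname{Im}\zeta,\qquad|\psi(\zeta)-\psi(\omega)|\ge\big(1-\sqrt{\gamma(\zeta)\gamma(\omega)}\big)|\zeta-\omega|.\tag{4}
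$$
Set $r=d_0^2/8$ and $\varrho=d_0r/12$. On $\operatorname{Re}\zeta\ge\lambda_K-2r$ we have $\gamma\le1-d_0/2$ and $\operatorname{Re}(\psi(\zeta)/\zeta)\ge1$. By (4) and Rouché's theorem, $\psi$ has a holomorphic inverse on each disc $|z-\psi_k|<6\varrho$, with values in $|\zeta-\lambda_k|<r$. These discs are disjoint and stay away from zero. Also $\psi(\lambda_K-r)\le\psi_K-6\varrho$, and each $a_k$ is bounded away from zero.

We use three published results.

* **Exact separation** (Bai and Silverstein, 1999, in the form used by Bai and Yao, 2012). Suppose that $\mathbb Ew^4<\infty$, $p/n\to c>0$, $\|\Sigma\|$ is bounded and the spectral distribution of $\Sigma$ converges. Let $\Psi$ be $\psi$ with the sum taken over all $j$. Suppose a fixed neighborhood of $t>0$ contains no $\lambda_j$, and $\Psi'$ exceeds a positive constant there. Then, with probability tending to one, $S$ has as many eigenvalues above $\Psi(t)$ as $\Sigma$ has above $t$.
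* **Convex concentration** (Talagrand, 1995). A convex $1$-Lipschitz function of independent variables bounded by $M$ deviates from its median by more than $t$ with probability at most $4e^{-t^2/(16M^2)}$.
* **Norm bound** (Bandeira and van Handel, 2016, Corollary 3.12 and Remark 3.13). Let $Z$ be $p\times n$, with independent centered entries bounded by $M$ and of variance at most $\sigma^2$. Then $\mathbb P(\|Z\|>C\sigma\sqrt{n+p}+t)\le(n+p)e^{-t^2/(CM^2)}$.

**Lemma 1.** *Assume $(\mathrm T_4)$. Fix a small $\epsilon>0$, put $\delta=\epsilon/14$, and let $\nu$ count the entries of $W$ with modulus above $\delta\sqrt n$. Then $\mathbb E\nu\to0$. There is a bounded standardized function $w^\circ$ of $w$, giving matrices $W^\circ$ and $S^\circ$, such that outside an event $\mathcal X$ of probability $O(n^{-3})$:*

*(a) $\hat\lambda_K\ge\psi_K-\varrho$.*

*(b) If $\nu=0$, then $\|W-W^\circ\|\le\epsilon\sqrt n$. In that case, for both $S$ and $S^\circ$, the $k$th eigenvalue is within $\varrho$ of $\psi_k$ for $k\le K$, and the others are below $\psi_K-4\varrho$.*

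*Proof.* By $(\mathrm T_4)$, $\mathbb E\nu=np\,\mathbb P(|w|>\delta\sqrt n)\to0$. Thus $\mathbb P(\nu\ge j)\le1/j!$ for large $n$, and $\mathbb P(\nu>\log n)=O(n^{-3})$.

Let $w^\circ$ be a standardized truncation of $w$ at a fixed high level. Let $W'$ keep the entries of $W$ with modulus at most $n^{3/8}$, and let $W''$ keep those with modulus in $(n^{3/8},\delta\sqrt n]$.

The entries of $W'$ have mean $O(n^{-9/8})$, so $\|\mathbb EW'\|=o(1)$. If $\mathbb E(w-w^\circ)^2$ is small enough, the norm bound gives $\|W'-W^\circ\|\le\epsilon\sqrt n/2$ with probability $1-O(n^{-3})$.

An entry of $W''$ is nonzero with probability $O(n^{-3/2})$. With probability $1-O(n^{-3})$, every row and column therefore has at most seven nonzero entries. Then $\|W''\|\le7\delta\sqrt n$, and
$$
\|W'+W''-W^\circ\|\le\epsilon\sqrt n.\tag{5}
$$

Next, the eigenvalues of $S^\circ$ satisfy
$$
\hat\lambda_k^\circ=\psi_k+o_p(1)\quad(k\le K),\qquad\hat\lambda^\circ_{K+1}\le\psi_K-6\varrho+o_p(1).
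$$
It suffices to check this along subsequences on which $p/n$, the spikes and the spectral distribution converge. If $p/n\to0$, then $\|S^\circ-\Sigma\|=o_p(1)$ by the usual sub-Gaussian covariance bound. Otherwise apply exact separation just above and below each spike, and at $\lambda_K-r$.

The sum of the $k$ largest singular values of $\Gamma W^\circ/\sqrt n$ is convex and $O(n^{-1/2})$-Lipschitz in $W^\circ$. By convex concentration, the $o_p(1)$ errors above are at most $\varrho/2$ with probability $1-Ce^{-n/C}$. The same holds after deleting any fixed set of at most $\log n$ columns. A union bound makes it hold for all such sets at once.

Part (b) now follows from (5) and Weyl's inequality, for small $\epsilon$. For (a), delete the columns containing the $\nu$ large entries. This can only decrease $S$, and (5) applies to the remaining columns. ∎

Unless stated otherwise, we fix one such $\epsilon$. This defines the constant $\delta$ in $\tau_n$.

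## S2 An expansion for one observation

**Lemma 2.** *Assume $\mathbb Ew^4<\infty$. Let $A$ be a deterministic complex symmetric matrix, and put*
$$
\mathbf d=\operatorname{dg}(A),\qquad\beta=(1+\mathbf w^\top A\mathbf w/n)^{-1},\qquad\beta_0=(1+\operatorname{tr}A/n)^{-1}.
$$
*Suppose $\|A\|$, $|\beta|$ and $|\beta_0|$ are at most $L$, where $L\ge1$. Then*
$$
\Big\|n\,\mathbb E[\beta(\mathbf w\mathbf w^\top-I)]+\beta_0^2\{2A+\kappa_4\operatorname{Diag}(\mathbf d)\}-\frac{2\kappa_3^2\beta_0^3}n\mathbf d\mathbf d^\top\Big\|\le\varepsilon_nL^C,
$$
*where $\varepsilon_n\to0$ does not depend on $A$ or $L$.*

*Proof.* We suppress fixed powers of $L$. For real unit vectors $v,v'$, put
$$
X=v^\top\mathbf w,\quad X'=v'^\top\mathbf w,\quad Y=XX'-v^\top v',\quad\Delta=(\mathbf w^\top A\mathbf w-\operatorname{tr}A)/n .
$$
Then $\beta=\beta_0-\beta_0^2\Delta+\beta_0^2\beta\Delta^2$, $\mathbb EY=0$ and $n\mathbb E[Y\Delta]=v^\top\{2A+\kappa_4\operatorname{Diag}(\mathbf d)\}v'$. It remains to prove
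$$
n\mathbb E[Y\beta\Delta^2]=2\beta_0\kappa_3^2(v^\top\mathbf d)(v'^\top\mathbf d)/n+o(1).\tag{6}
$$

*Step 1: removing large diagonal terms.* Write $w^2-1=\xi+\xi'+\xi''$. These are the centered versions of $w^2$ restricted to $|w|\le n^{1/4}$, to $n^{1/4}<|w|\le n^{1/2}$ and to $|w|>n^{1/2}$. Let $A^o$ be the off-diagonal part of $A$, and set
$$
Z_o=\mathbf w^\top A^o\mathbf w,\qquad Z_d=\sum_jA_{jj}\xi_j,\qquad\Delta_0=(Z_o+Z_d)/n .
$$
Then $\Delta=\Delta_0+\Delta_1+\Delta_2$, where $\Delta_1=n^{-1}\sum_jA_{jj}\xi_j'$ and $\Delta_2=n^{-1}\sum_jA_{jj}\xi_j''$.

Burkholder's inequality gives $\mathbb E|Z_o|^4\le C\|A\|_F^4$. Rosenthal's inequality and $\mathbb E\xi^4=O(n)$ give $\mathbb E|Z_d|^4=O(n^2)$. Hence $\mathbb E|\Delta_0|^4=O(n^{-2})$. By independence and dominated convergence,
$$
\begin{aligned}
n\mathbb E[(1+X^2)|\Delta_1|^2]&\le C\big(\mathbb E\xi'^2+n^{-1}\mathbb E[w^2\xi'^2]\big)\to0,\\
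n\mathbb E[(1+X^2)|\Delta_2|]&\le C\big(n\mathbb E|\xi''|+\mathbb E[w^2|\xi''|]\big)\to0 .
\end{aligned}
$$
Let $\Omega=\min(|\Delta-\Delta_0|,|\Delta-\Delta_0|^2)$. Since $\Omega\le4(|\Delta_1|^2+|\Delta_2|)$, we get $n\mathbb E[|Y|\Omega]\to0$. Moreover,
$$
|\beta\Delta^2-\beta_0\Delta_0^2|\le C\big\{\Omega+|\Delta_0|\Omega^{1/2}+|\Delta_0|^2\min(1,|\Delta_0|+|\Delta|)\big\}.\tag{7}
$$
When $|\Delta-\Delta_0|\le1$, this follows from $|\beta-\beta_0|\le C\min(1,|\Delta|)$. Otherwise it follows from $|\beta\Delta|=|1-\beta/\beta_0|\le C$.

Multiply (7) by $n|Y|$ and take expectations. The first term tends to zero, and so does the second by Cauchy–Schwarz. The third is at most
$$
C\{\mathbb E[Y^2\min(1,|\Delta_0|+|\Delta|)^2]\}^{1/2}.
$$
The variables $X^4$ are uniformly integrable, as one sees by splitting $w$ into a bounded part and a part small in $L^4$. Since $\mathbb E|\Delta|^2=O(1/n)$, the third term also tends to zero.

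*Step 2: computing $\mathbb E[Y\Delta_0^2]$.* The joint cumulant of $(w,w,\xi,\xi)$ is $O(n^{1/2})$. Therefore
$$
\mathbb E[YZ_d^2]=2(\mathbb Ew\xi)^2(v^\top\mathbf d)(v'^\top\mathbf d)+O(n^{1/2}),\qquad\mathbb Ew\xi\to\kappa_3 .
$$
In $\mathbb E[YZ_dZ_o]$, the three indices from $X,X',Z_d$ must take exactly the two values coming from $Z_o$. This leaves bounded multiples of
$$
\sum_{j,k}v_jv_j'A^o_{jk}A_{kk},\qquad\sum_{j,k}v_jA_{jj}A^o_{jk}v_k',\qquad\sum_{j,k}v_j'A_{jj}A^o_{jk}v_k .
$$
Each is $O(n^{1/2})$. Finally, for $j\ne k$,
$$
\mathbb E[(w_j^2-1)Z_o^2]=4(\kappa_4+2)[(A^o)^2]_{jj},\qquad\mathbb E[w_jw_kZ_o^2]=4\kappa_3^2A_{jk}^2+8[(A^o)^2]_{jk}.
$$
The entrywise square of $A^o$ has norm at most $\|A^o\|^2$, so $\mathbb E[YZ_o^2]=O(1)$. Summing these contributions and dividing by $n$ proves (6). ∎

## S3 The expected resolvent

Fix $k\le K$. Let $|z-\psi_k|<6\varrho$, $\eta=|\operatorname{Im}z|>0$, $\zeta=\psi^{-1}(z)$ and $G=(S-zI)^{-1}$. We write $O_\eta(t)$ for a quantity of norm at most $Ct\eta^{-C}$. We write $o_\eta(t)$ if the leading constant tends to zero uniformly in $z$. Define
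$$
\Xi(\zeta)=\frac{\Sigma^2F^3}{\psi'(\zeta)}+FTF,\qquad s(\zeta)=\frac1{\psi'(\zeta)}\Big\{\sum_{j\le K}\frac{\lambda_j}{\zeta-\lambda_j}+\frac\zeta n\operatorname{tr}\Xi\Big\},
$$
where omitted arguments are $\zeta$.

**Lemma 3.** *Assume $\mathbb Ew^4<\infty$. For $|z-\psi_k|\le3\varrho$,*
$$
-\mathbb EG=\frac\zeta z\Big\{F+\frac1n\big(s\Sigma F^2+\Xi\big)\Big\}+o_\eta(1/n).\tag{8}
$$
*Also $\operatorname{Var}(v^\top Gv')=O_\eta(1/n)$ for deterministic unit vectors $v,v'$.*

*Proof.* By conjugation we may take $\operatorname{Im}z>0$. Let $\mathbf x=\mathbf x_1$, $S_1=S-\mathbf x\mathbf x^\top/n$ and $G_1=(S_1-zI)^{-1}$. Let $\mathbb E_1$ integrate over $\mathbf w_1$. We use the notation of Lemma 2 with $A=\Gamma^\top G_1\Gamma$. Then
$$
G=G_1-\beta G_1\mathbf x\mathbf x^\top G_1/n,\qquad\mathbf x^\top G=\beta\mathbf x^\top G_1.\tag{9}
$$
Since $\operatorname{Im}(zG_1)\succeq0$, both $z/\beta$ and $z/\beta_0$ have imaginary part at least $\eta$. In particular $|\beta|,|\beta_0|\le|z|/\eta$.

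Put $\bar\beta=\mathbb E\beta$ and $\omega=z/\bar\beta$. Inversion maps the half-plane $\{\operatorname{Im}\ge\eta\}$ onto a disc, so convexity gives $\operatorname{Im}\omega\ge\eta$. Also
$$
|\bar\beta/z|\ge\eta\,\mathbb E|\beta/z|^2\ge\eta\,(\mathbb E|z/\beta|)^{-2},
$$
so $\omega=O_\eta(1)$. By (4), $\operatorname{Im}\zeta\ge\eta$.

*Step 1: fluctuations.* Four moments give $\mathbb E|v^\top\mathbf w|^4\le C$ and $\operatorname{Var}(\mathbf w^\top M\mathbf w)\le C\|M\|_F^2$ for deterministic $M$. By (9), $v^\top(G-G_1)v'$ is $O_\eta(1/n)$ in $L^2$. Similarly, $\operatorname{tr}\Sigma(G_1-G)$ is within $O_\eta(n^{-1/2})$ in $L^2$ of $\beta_0\operatorname{tr}[(\Sigma G_1)^2]/n$, which does not involve $\mathbf w_1$. The Efron–Stein inequality yields
$$
\operatorname{Var}(v^\top Gv')=O_\eta(1/n),\qquad\operatorname{Var}(\operatorname{tr}\Sigma G)=O_\eta(1),\tag{10}
$$
and the same bounds for $G_1$. Since $\mathbb E_1\beta=\beta_0+O_\eta(1/n)$, both $\mathbb E_1\beta$ and $\beta_0$ are within $O_\eta(1/n)$ of $\bar\beta$ in $L^2$. Hence $\mathbb E[(\mathbb E_1\beta-\bar\beta)G_1]=O_\eta(n^{-3/2})$.

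*Step 2: the self-consistent equation.* Let $V=\mathbb E[G_1\Sigma G_1]$. By (9) and Lemma 2, $\mathbb EG_1=\mathbb EG+\bar\beta V/n+O_\eta(n^{-2})$. Apply Lemma 2 to the identity $I+z\mathbb EG=\mathbb E[\beta\mathbf x\mathbf x^\top G_1]$. This gives $I+z\mathbb EG=\bar\beta\Sigma\,\mathbb EG+\mathcal E$, where
$$
n\mathcal E=-\bar\beta^2\Sigma V+\mathbb E\Big[\Gamma\Big\{-\kappa_4\bar\beta^2\operatorname{Diag}(\mathbf d)+\frac{2\kappa_3^2\bar\beta^3}n\mathbf d\mathbf d^\top\Big\}\Gamma^\top G_1\Big]+o_\eta(1).\tag{11}
$$
Thus $\mathcal E=O_\eta(1/n)$ and
$$
-z\mathbb EG=\omega F(\omega)(I-\mathcal E).\tag{12}
$$
Take traces and use $n^{-1}\operatorname{tr}(I+z\mathbb EG)=1-\bar\beta$ to obtain
$$
\psi(\omega)-z=-\frac\omega n\sum_{j\le K}\frac{\lambda_j}{\omega-\lambda_j}+\frac{\omega^2}n\operatorname{tr}[F(\omega)\mathcal E]=O_\eta(1/n).\tag{13}
$$
If $|\psi(\omega)-z|<\eta$, then (4) gives $\gamma(\omega)<1$, and hence $|\omega-\zeta|\le C|\psi(\omega)-z|$. Otherwise (13) says that $1=O_\eta(1/n)$, and we use $\omega-\zeta=O_\eta(1)$. In both cases,
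$$
\omega=\zeta+O_\eta(1/n),\qquad-z\mathbb EG=\zeta F+O_\eta(1/n).\tag{14}
$$

*Step 3: the correction.* We compare $G\Sigma G$ with $GSG$, as in Stark and Dörnemann (2026, Lemma 3.1). By (9),
$$
\partial_z(z\mathbb EG)=\mathbb E[GSG]=\mathbb E[\beta^2G_1\mathbf x\mathbf x^\top G_1]=\bar\beta^2V+O_\eta(n^{-1/2}).
$$
For $|z-\psi_k|\le3\varrho$, Cauchy's estimate on a disc of radius $\eta/2$ lets us differentiate (14). Since $(\zeta F)'=-\Sigma F^2$, this gives $\bar\beta^2V=\Sigma F^2/\psi'(\zeta)+o_\eta(1)$.

By (10) and (14), each coordinate of $\bar\beta\mathbf d+h$ is $O_\eta(n^{-1/2})$ in $L^2$. So are $n^{-1/2}\|\bar\beta\mathbf d+h\|$ and $\|\operatorname{Diag}(\bar\beta\mathbf d+h)\Gamma^\top v\|$, uniformly over deterministic unit $v$. We may therefore replace $\bar\beta\mathbf d$ by $-h$ in (11), and then $\bar\beta\mathbb EG_1$ by $-F$. The result is $nF\mathcal E=-\Xi+o_\eta(1)$.

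Now (13) gives $n(\omega-\zeta)=-\zeta s+o_\eta(1)$. Expanding (12) at $\omega=\zeta$ proves (8). ∎

## S4 The expected projection matrix

**Lemma 4.** *Assume $\mathbb Ew^4<\infty$, and put $\hat P_k=\hat u_k\hat u_k^\top$. For $i,k\in[K]$:*

*(a) $\|\mathbb E\hat P_k-a_ku_ku_k^\top\|=O(n^{-1}+\tau_n)$ and $U^\top(\hat P_k-a_ku_ku_k^\top)U=o_p(1)$.*

*(b) $\|Q(\mathbb E\hat P_k)Q-B_k\|_F=o(p^{-1/2})$.*

*(c) $Q(\mathbb E\hat P_k)u_i=b_{ik}/n+o(1/n)+O(\tau_n/\sqrt n)$.*

*Proof. Step 1: a smooth substitute.* Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one on $[-\varrho,\varrho]$ and supported in $[-2\varrho,2\varrho]$. For $\phi\in C_c^\infty(\mathbb R)$ and a large fixed integer $J$, put
$$
\tilde\phi(x+\mathrm iy)=\chi(y)\sum_{j\le J}\phi^{(j)}(x)(\mathrm iy)^j/j! .
$$
Then $|\bar\partial\tilde\phi|\le C\eta^J$, and the Helffer–Sjöstrand formula reads
$$
\phi(S)=\frac1\pi\int\bar\partial\tilde\phi(z)\,G(z)\,d^2z.\tag{15}
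$$
The factor $\eta^J$ absorbs all powers of $1/\eta$ in our estimates.

Take $f_k=\chi(\cdot-\psi_k)$. Its extension equals one near $\psi_k$. By (8), Stokes' theorem and the substitution $z=\psi(\zeta)$,
$$
\mathbb Ef_k(S)=a_ku_ku_k^\top+\frac1n\operatorname*{Res}_{\zeta=\lambda_k}a(\zeta)\{s\Sigma F^2+\Xi\}+o(1/n)\tag{16}
$$
in operator norm. The residue is bounded, being an integral of bounded matrices over $|\zeta-\lambda_k|=r$. Every term in it except $FTF$ is a function of $\Sigma$, so
$$
Q\,\mathbb Ef_k(S)u_i=b_{ik}/n+o(1/n).
$$

For the bulk block, define $\Xi_0$ by replacing $F$ with $QF$ throughout $\Xi$, including in $h$. This matrix is holomorphic inside the circle, and $\|\Xi-\Xi_0\|_F\le C$ on it. Replacing $\Xi$ by $\Xi_0$ changes $s$ by $O(n^{-1/2})$, and hence changes the residue by $O(1)$ in Frobenius norm. The only pole left in the bulk block comes from $\lambda_k/(\zeta-\lambda_k)$ in $s$, and it contributes $nB_k$. Therefore
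$$
\|Q\,\mathbb Ef_k(S)Q-B_k\|_F=O(1/n)+o(\sqrt p/n)=o(p^{-1/2}).
$$

*Step 2: large entries.* Let $g$ equal $f_K$ on $(-\infty,\psi_K]$ and one on $[\psi_K,\infty)$. On $[0,\infty)$, $1-g$ agrees with a function in $C_c^\infty$, so (15) applies to it. Let $\phi\in\{f_k,g\}$, and let $Z\ge0$ be a function of $\mathbf w_1$. Equations (9) and (15) give, for unit $v,v'$,
$$
\mathbb E\big[Z\,|v^\top\{\phi(S)-\phi(S_1)\}v'|\big]\le\frac Cn\sup_{\|e\|=1}\mathbb E[Z(e^\top\mathbf w_1)^2].
$$
Use this with $Z=1$, and with $Z$ the number of large entries in $\mathbf w_1$. In the second case the supremum is at most $\tau_n/n+p\,\mathbb P(|w|>\delta\sqrt n)\le C\tau_n/n$. Summing over columns gives
$$
\mathbb E[\nu\,v^\top\phi(S)v']=\mathbb E\nu\cdot\mathbb E[v^\top\phi(S)v']+O(\tau_n/n),\qquad\mathbb E\nu\le C\tau_n.\tag{17}
$$

Let $v=Qv$ be a unit vector. Outside $\mathcal X$, $\nu=0$ implies $g(S)=\sum_kf_k(S)$. By (16) and (17),
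$$
\mathbb E[v^\top g(S)v]\le C/n+C\tau_n\,\mathbb E[v^\top g(S)v].
$$
Since $\tau_n\to0$, the left side is $O(1/n)$. A second use of (17) gives
$$
\mathbb E[\nu\,v^\top g(S)v]\le C\tau_n/n.\tag{18}
$$

*Step 3: comparison.* Put $M_k=\hat P_k-f_k(S)$. Outside $\mathcal X$, Lemma 1 shows that $M_k=0$ when $\nu=0$. It also shows that, whatever $\nu$ is, both $\hat P_k$ and $f_k(S)$ lie between $0$ and $g(S)$. Thus outside $\mathcal X$,
$$
|v^\top M_kv|\le\nu\,v^\top g(S)v,\qquad\|M_kv\|^2\le4\nu\,v^\top g(S)v.\tag{19}
$$
By (18), Cauchy–Schwarz and $\mathbb P(\nu\ge1)\le C\tau_n$, we obtain, up to additive errors $O(n^{-3})$,
$$
\|\mathbb EM_k\|\le C\tau_n,\qquad\|Q\,\mathbb EM_k\|\le C\tau_n/\sqrt n,\qquad\|Q(\mathbb EM_k)Q\|\le C\tau_n/n .
$$
Together with Step 1, these prove all claims about expectations. The convergence in probability follows from (10), (15) and $\mathbb P(M_k\ne0)\to0$. ∎

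## S5 Proof of Theorem 1

**(a)** Lemma 1 and the Davis–Kahan theorem give
$$
\mathbb E\|\hat P_i-\hat P_i^\circ\|_F\le C\epsilon+o(1),
$$
with $C$ independent of $\epsilon$. Lemma 4(a) applies to the bounded variable $w^\circ$. The matrix $\mathbb E\hat P_i^\circ-a_iu_iu_i^\top$ thus has vanishing operator norm. Its nuclear norm is at most two, so its Frobenius norm also vanishes. Letting $\epsilon\downarrow0$ yields
$$
\|\mathbb E\hat P_i-a_iu_iu_i^\top\|_F\to0\tag{20}
$$
uniformly over machines. Independence gives $\mathbb E\|\bar P_i-\mathbb E\bar P_i\|_F^2\le1/m$, and the covariance claims follow.

For correlations, rescale the rows of $\Gamma$ to unit length. Bernstein's inequality gives $\max_j|S^\circ_{jj}-1|=o_p(1)$. By Lemma 1, $\max_j|S_{jj}^{1/2}-(S^\circ_{jj})^{1/2}|\le\epsilon$ with probability tending to one. The sample correlation matrix is therefore $S+o_p(1)$ in operator norm. Davis–Kahan transfers (20) to its eigenvectors.

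**(b)** We first show, using only finite variance, that
$$
(u_1^\top\hat u_1)^2\le a_1+o_p(1).\tag{21}
$$
Fix a nonreal $z$. The variables $(v^\top\mathbf w)^2$, $\|v\|=1$, are uniformly integrable. Also $\mathbb E|\Delta|\to0$ uniformly over bounded $A$: the off-diagonal part has variance $O(1/n)$, and the diagonal part is handled by truncation. By (9),
$$
n\,\mathbb E_1[u_1^\top(G_1-G)u_1]=\beta_0u_1^\top G_1\Sigma G_1u_1+o(1),
$$
uniformly in the other columns. The leading term does not depend on the law of $\mathbf w_1$. Replacing the columns one at a time by Rademacher columns therefore changes $\mathbb E[u_1^\top Gu_1]$ by $o(1)$.

By (9), the martingale differences of $u_1^\top Gu_1$, multiplied by $n$, are uniformly integrable. Hence $u_1^\top(G-\mathbb EG)u_1\to0$ in $L^1$. Apply (15) with dominated convergence, and use Lemmas 1 and 4 for Rademacher entries. This gives
$$
u_1^\top\phi(S)u_1=a_1+o_p(1)\qquad\text{for }\phi=g\text{ and }\phi=g(\cdot+\varrho).
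$$
The first choice forces $\hat\lambda_1\ge\psi_K-2\varrho$ with probability tending to one. The second then gives (21).

Now let $\operatorname{tr}\Sigma\ge c_1p$, and let $e_j$ be the coordinate vectors. The set $\mathcal J=\{j:\|\Gamma e_j\|^2\ge c_1/2\}$ has at least $c_1p/(2C_0)$ elements. Take $M^2>2c_0$ and an interval $\mathcal I\subset(M\sqrt n,\infty)$. Define
$$
\mathcal A_\mu=\bigcup_{j\in\mathcal J}\Big\{|w_{j\mu}|\in\mathcal I,\ \sum_{l\ne j}w_{l\mu}^2\le2p\Big\}.
$$
The union is disjoint. Markov's inequality and the triangle inequality give
$$
\mathbb P(\mathcal A_\mu)\asymp n\,\mathbb P(|w|\in\mathcal I),\qquad\frac{\|\mathbf x_\mu\|}{\sqrt n}\ge M\sqrt{c_1/2}-\sqrt{2c_0C_0}\quad\text{on }\mathcal A_\mu.\tag{22}
$$

Suppose $(\mathrm T_4)$ fails, and take $\mathcal I=(M\sqrt n,\infty)$. Consecutive values of $n$ have ratio tending to one, so $\limsup n^2\mathbb P(|w|\in\mathcal I)>0$. Thus $\limsup\mathbb P(\bigcup_\mu\mathcal A_\mu)>0$.

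We have $u_1^\top Su_1=\lambda_1+o_p(1)$ and $\hat\lambda_1\ge\max_\mu\|\mathbf x_\mu\|^2/n$. For large $M$, it follows that on $\bigcup_\mu\mathcal A_\mu$,
$$
(u_1^\top\hat u_1)^2\le u_1^\top Su_1/\hat\lambda_1\le a_1/2+o_p(1).
$$
With (21), this gives $\liminf\{\mathbb E[u_1^\top\bar P_1u_1]-a_1\}<0$. Since $u_1^\top\bar P_1u_1$ is bounded, (2) fails. ∎

## S6 Proof of Theorem 2

Split $\mathbb ED_i^2$ into variance and squared bias. The variance equals $m^{-2}\sum_\ell(1-\|\mathbb E\hat P_i^{(\ell)}\|_F^2)$. By (20), this is the first term of the formula, up to $o(1/m)$.

Decompose the bias into blocks using $P$ and $Q$.

* By Lemma 4(b), the $QQ$ block contributes $\|m^{-1}\sum_\ell B_i^{(\ell)}\|_F^2+o(1/p)$.
* By Lemma 4(c), the two mixed blocks contribute $o(1/p)$.
* The $PP$ block contributes $\mathcal R_i$, which Lemma 4(a) bounds as stated.

This proves the formula and the sufficiency of $(\mathrm T_5)$.

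For necessity, use (22) with $\mathcal I=(M\sqrt n,4M\sqrt n]$ and large $M$. Given $\mathcal A_1$, we have $\|\mathbf x_1\|=O(\sqrt n)$. For unit $v$,
$$
\mathbb E[(v^\top\mathbf w_1)^2\mathbb 1_{\mathcal A_1}]\le(16M^2n+p)\,\mathbb P(|w|\in\mathcal I)\le C\,\mathbb P(\mathcal A_1).
$$
The matrix $S_1$ is independent of $\mathcal A_1$, and Lemmas 1 and 4 apply to $nS_1/(n-1)$. Let $P'$ project onto its top $K$ eigenvectors, and put $\mathbf x'=(I-P')\mathbf x_1$. Given $\mathcal A_1$, the last display shows that $\|P'\mathbf x_1\|=O_p(1)$. Hence
$$
S=S_1+\mathbf x'\mathbf x'^\top/n+o_p(1).
$$
The matrix $S_1+\mathbf x'\mathbf x'^\top/n$ retains the top $K$ eigenpairs of $S_1$. With probability tending to one, it has one further eigenvalue above $\psi_1+1$. By interlacing, its other eigenvalues are at most the $(K+1)$th eigenvalue of $S_1$.

Each spike therefore moves down one place in the ordering. Davis–Kahan gives $(u_{i-1}^\top\hat u_i)^2=a_{i-1}+o_p(1)$ conditionally on $\mathcal A_1$. With conditional probability tending to one, no other $\mathcal A_\mu$ occurs. Summing over the choice of column gives
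$$
\mathcal R_i^{1/2}\ge\mathbb E(u_{i-1}^\top\hat u_i)^2\ge C^{-1}n^2\,\mathbb P(M\sqrt n<|w|\le4M\sqrt n).
$$
If $\mathcal R_i=o(1/p)$, then $t^5\mathbb P(t<|w|\le2t)\to0$. Summing over dyadic intervals gives $(\mathrm T_5)$. ∎

## S7 Proof of Theorem 3

Summing Lemma 4(c) over $k$ gives (3).

Let $\Theta=\operatorname{Diag}(\bar a_1,\dots,\bar a_K)$ and $\theta=\|\bar P-U\Theta U^\top\|$. When $\theta$ is small, the column space of $\tilde U$ is that of $U+Z$, where $Z=QZ$ and $\|Z\|=O(\theta)$. Then $\rho^2=2\|Z\|_F^2(1+O(\theta))$.

This space is invariant under $\bar P$. Hence $\bar P(U+Z)=(U+Z)\Lambda$, where $\Lambda=U^\top\bar P(U+Z)=\Theta+O(\theta)$. Multiplying by $Q$ gives $Q\bar PU=Z\Lambda-Q\bar PQZ$, and so
$$
\rho^2=2\|Q\bar PU\Theta^{-1}\|_F^2\,(1+O(\theta)).
$$
By (20) and the bounded differences inequality, $\theta\le m^{-1/4}+o(1)$ outside an event of probability $o(1/m)$. Both $\rho$ and $\|Q\bar PU\Theta^{-1}\|_F$ are bounded, so that event contributes $o(1/m)$.

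For $\hat P=\sum_{k\le K}\hat P_k$, Lemma 4(a) gives
$$
\|Q\hat Pu_i\|^2=u_i^\top\hat Pu_i-\sum_{k\le K}(u_k^\top\hat Pu_i)^2=a_i(1-a_i)+o_p(1).
$$
The mean of $Q\hat Pu_i$ tends to zero. By independence of the machines,
$$
\mathbb E\rho^2=\mathcal V+(1+o(1))\sum_{i\le K}\frac2{\bar a_i^2}\|Q\,\mathbb E\bar Pu_i\|^2+o(1/m).\tag{23}
$$
Insert (3). Under $(\mathrm T_5)$, $\tau_n/\sqrt n=o(1/n)$, which proves (a). Under the conditions of (b), the squared bias is $o(p^{3-q})=o(1/m)$. ∎

## S8 Proof of Theorem 4

*Step 1: the model.* Let $\mathbb S=\{2^{2^k}:k\ge0\}$. Take $w$ symmetric, with
$$
\mathbb P(|w|=\sqrt n)=\pi_n:=\kappa n^{-\alpha/2},\qquad n\in\mathbb S,
$$
and put the remaining mass at zero. Choose $\kappa$ to give unit variance. Then $\mathbb P(|w|>t)=O(t^{-\alpha})$, and $\tau_n\asymp n^2\pi_n$ for $n\in\mathbb S$.

For even $p\le n/2$, let
$$
u=\sqrt{\frac2{5p}}\begin{pmatrix}\mathbf 1_{p/2}\\2\cdot\mathbf 1_{p/2}\end{pmatrix},\qquad v=\sqrt{\frac2{5p}}\begin{pmatrix}2\cdot\mathbf 1_{p/2}\\-\mathbf 1_{p/2}\end{pmatrix},\qquad\Gamma=(I+uu^\top)^{1/2}.
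$$
These vectors are orthonormal. We write $u_j,v_j$ for their coordinates, so that $\sum_jv_j=\sqrt{p/10}$. Assumption 3 holds with $d_0=1/2$, and $\psi_1=2+2(p-1)/n$.

Put $\Phi=v^\top\hat P_1u$. We claim that
$$
\frac{\mathbb E\Phi}{n\pi_n\sqrt p}\to\frac1{\sqrt{40}}\qquad\text{whenever }n\in\mathbb S,\quad n\to\infty,\quad\frac n{\log n}\le p=o(n).\tag{24}
$$

*Step 2: reduction to one large entry.* Let $\Phi_0=v^\top f_1(S)u$. Since $\mathbb 1\{\nu\ge1\}=\nu-(\nu-1)_+$,
$$
\mathbb E\Phi=\mathbb E[\nu\Phi]+\mathbb E\Phi_0-\mathbb E[\nu\Phi_0]-\mathbb E[(\nu-1)_+(\Phi-\Phi_0)]+O(n^{-3}).
$$
The second and third terms are $O(1/n)$ by (16) and (17). The fourth is $O(\tau_n^{3/2}n^{-1/2})$ by (18), (19) and $\mathbb E(\nu-1)_+^2\le(\mathbb E\nu)^2$. Atoms beyond $\sqrt n$ contribute $O(n^{2-\alpha})$ to the first term. Because $4<\alpha<5$, all these errors are $o(n\pi_n\sqrt p)$.

The columns are exchangeable, and changing the sign of a column preserves $S$. Therefore
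$$
\mathbb E\Phi=n\pi_n\sum_{j=1}^p\mathbb E[\Phi\mid w_{j1}=\sqrt n]+o(n\pi_n\sqrt p).\tag{25}
$$
Outside $\mathcal X$, $\Phi^2\le v^\top g(S)v$. By (18), $\mathbb E[\nu\Phi^2]\le C\tau_n/n+O(n^{-3/2})\le Cn\pi_n$. Hence
$$
\frac1p\sum_j\mathbb E[p\Phi^2\mid w_{j1}=\sqrt n]\le C.\tag{26}
$$

*Step 3: the other columns.* Since $p/n\to0$, the approximation in Lemma 1 gives $\|S_1-\Sigma\|=o_p(1)$. Let $(\lambda',u')$ be the top eigenpair of $S_1$, with $u^\top u'\ge0$. Let $H(z)$ be the inverse of $zI-S_1$ on the orthogonal complement of $u'$, extended by zero.

With probability tending to one, the matrices
$$
\frac1\pi\int\bar\partial\tilde f_1(z)\,(z-\psi_1)^l\,G_1(z)\,d^2z,\qquad l=0,\,1,\,-1,
$$
equal $u'u'^\top$, $(\lambda'-\psi_1)u'u'^\top$ and $H(\psi_1)$, respectively. This follows from (15) and partial fractions. By (9), (10) and (14), their bilinear forms at deterministic unit vectors are within $O(n^{-1/2})$ in $L^2$ of those of
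$$
a_1uu^\top,\qquad0,\qquad\frac2{\psi_1}Q+O(1)\,uu^\top.\tag{27}
$$
In particular $\lambda'-\psi_1=O_p(n^{-1/2})$, and $e^\top u'=O_p(n^{-1/2})$ for each deterministic unit $e\perp u$.

*Step 4: resonance.* Condition on $w_{j1}=\sqrt n$. The following estimates are uniform in $j$. We have $S=S_1+yy^\top$ with $y=\Gamma e_j+\Gamma\mathbf w'/\sqrt n$, where $\mathbf w'$ is $\mathbf w_1$ with its $j$th entry set to zero. Note that $y=e_j+o_p(1)$ in norm and $n^{-1/2}=o(p^{-1/2})$. By (27) and the independence of $\mathbf w'$ and $S_1$,
$$
\begin{aligned}
\sigma:=u'^\top y&=\sqrt2\,u_j(1+o_p(1)),\\
v^\top H(\psi_1)y&=v_j+o_p(p^{-1/2}),\\
y^\top H(\psi_1)y&=\frac2{\psi_1}\Big(1+\frac{p-1}n\Big)+O_p(n^{-1/2})=1+O_p(n^{-1/2}).
\end{aligned}
$$
Since $S=\Sigma+e_je_j^\top+o_p(1)$, we have $\hat\lambda_1=2+o_p(1)$. Thus $H(\hat\lambda_1)$ and $H(\psi_1)$ both equal $Q+o_p(1)$. They are related by
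$$
H(\hat\lambda_1)=H(\psi_1)-(\hat\lambda_1-\psi_1)H(\hat\lambda_1)H(\psi_1).\tag{28}
$$

Put $t=\hat\lambda_1-\lambda'$, which is positive when $\sigma\ne0$. The eigenvalue equation for a rank-one update is $1=\sigma^2/t+y^\top H(\hat\lambda_1)y$. By (28), it becomes
$$
\sigma^2/t=t(1+o_p(1))+O_p(n^{-1/2}).
$$
With probability tending to one, $\sigma$ is positive and of order $p^{-1/2}$. Hence $t/\sigma\to1$ in probability. Then (28) also gives $v^\top H(\hat\lambda_1)y=v_j+o_p(p^{-1/2})$.

The eigenvector $\hat u_1$ is proportional to
$$
(\sigma/t)u'+H(\hat\lambda_1)y=u+e_j+o_p(1).
$$
This vector has squared norm $2+o_p(1)$. Its inner products with $u$ and $v$ are $1+o_p(1)$ and $v_j+o_p(p^{-1/2})$. Therefore $\Phi=v_j/2+o_p(p^{-1/2})$. The bound (26) supplies uniform integrability when $j$ is chosen uniformly at random, and (25) yields (24).

*Step 5: fixed aspect ratio.* For every sufficiently small $c>0$ and $p=2\lfloor cn/2\rfloor$, the ratio in (24) has lower limit at least $1/7$ along $\mathbb S$. Otherwise we could choose $c_k\downarrow0$ and increasing $n_k\in\mathbb S$, with $\log n_k\ge2/c_k$, at which the ratio is below $1/7$. This would contradict (24).

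For such $c$,
$$
\|Q\,\mathbb E\hat P_1u\|\ge\mathbb E\Phi\ge C^{-1}n^{(3-\alpha)/2},
$$
where $C$ may depend on $c$. Equation (3) gives the matching upper bound. Since $\mathcal V\asymp1/m$, the theorem follows from (23). ∎
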